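# A Compression Bound for Codes that Depend on the Training Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the labels of $m$ training points can be sent with $Cm$ bits to a receiver who knows the training patterns. Classical results turn the observed compression coefficient $C$ into a risk bound if the codebook is fixed in advance or depends on the patterns in a restricted way. We remove this restriction. For every code we construct a learner which, given $m$ additional unlabeled patterns, has risk at most $(1/2+o(1))C$ plus a confidence term of order $\ln(1/\delta)/m$. The constant $1/2$ is optimal. The unlabeled patterns are necessary: without them there are codes for which no learner improves on Markov's inequality by more than a constant factor. We also determine the exponential rate of confidence for every number of unlabeled patterns. The construction further gives a Barron–Cover bound for arbitrary design-dependent codes, a PAC-Bayesian bound for arbitrary pattern-dependent priors, and a margin bound for arbitrary kernels learned from the training patterns.

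**Keywords:** Compression coefficient, minimum description length, data-dependent prior, unlabeled data, model selection

## 1. Introduction

The minimum description length principle suggests that labels which can be compressed can also be predicted. In classification the patterns are given, so the natural quantity is the number of bits needed to describe the labels to someone who already has the patterns. We ask what this number, observed on a single training set, guarantees about future points.

Von Luxburg, Bousquet and Schölkopf (2004) used this quantity to select the parameters of support vector machines (SVMs). Their codes owe their efficiency to the receiver's knowledge of the patterns: the codebook is built from the kernel matrix of the training set. To cover all such constructions, we call a *code* any finite length function $L$ which satisfies Kraft's inequality

$$\sum_{\mathbf y\in\{\pm1\}^m}2^{-L(\mathbf y|\mathbf x)}\le 1\qquad\text{for every }\mathbf x=(x_1,\dots,x_m).$$

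Nothing is assumed about the dependence on $\mathbf x$. The *compression coefficient* of a training set $(\mathbf X,\mathbf Y)$ is

$$C:=\frac{L(\mathbf Y|\mathbf X)}{m}.$$

Two theorems motivated the use of this coefficient. We recall them for comparison only.

**Theorem 1 (Section 6.2 in Vapnik 1998)** *Fix a finite codebook of classifiers before the data are drawn. With probability at least $1-\delta$, each classifier $h$ in the codebook has risk $R(h)\le 2\ln(2)\,C(h)+\ln(1/\delta)/m$, where $C(h)$ is the compression coefficient achieved with $h$.*

A codebook computed from the kernel matrix does not satisfy this hypothesis.

**Theorem 2 (Corollary 3 in Blum and Langford 2003)** *Let the receiver see $m$ training and $m$ test patterns in random order, and let each word $\sigma$ of a prefix code specify all $2m$ labels. With probability at least $1-\delta$, each $\sigma$ which is correct on the training points has test error at most $(|\sigma|+\log_2(1/\delta))/m$.*

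Here the code may depend on the patterns, but it must be built from the test patterns as well. The bound does not involve the length of the code built from the training patterns alone.

Later work admits data-dependent codebooks or priors under further conditions. These include smoothness of a luckiness function (Shawe-Taylor et al., 1998), symmetry on a double sample (Catoni, 2007; Grünwald et al., 2021), differential privacy (Dziugaite and Roy, 2018) and stability (Foster et al., 2019). Kawakita and Takeuchi (2016) identify dependence on the patterns as the main obstacle to using the theory of Barron and Cover (1991) in supervised learning. They overcome it when the code can be compared, on a typical set, with one that does not depend on the patterns. Qian et al. (2024) obtain bounds in expectation from online algorithms with design-dependent priors. Aden-Ali et al. (2023a) and Dughmi et al. (2024) obtain high-probability bounds from leave-one-out guarantees which hold for all admissible samples and a range of sample sizes. In our problem there is one sample size, and all we know is that one sample happened to have a short description.

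In this generality the sender's own classifier need not be good. For example, the codebook may consist of the classifier which is $+1$ on the training patterns and $-1$ elsewhere. If all labels are $+1$ and the patterns have no atoms, then one bit suffices and the risk is $1$. The question is therefore whether a good classifier can always be *extracted from the code*. Our main result says that it can. We give the learner $u\ge0$ additional unlabeled patterns and write

$$n:=\min\{m,u+1\}.$$

**Theorem 3 (Compression bound for arbitrary codes)** *For every code there is a learner whose randomized classifier $h$ has the following property. For every distribution and all $\gamma,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$(1-\gamma)\,R(h)\le \frac C2+\frac{6\ln(1/\delta)}{\gamma n}.$$

For large $n$, any fixed saving over one bit per label thus implies prediction better than chance. Outputting the more likely label of $h$ gives a deterministic classifier with risk at most $2R(h)$.

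The confidence term contains $n$ where Theorem 1 has $m$. This is unavoidable. Define the best achievable probability of being misled by a short code as

$$\delta^*(m,u,k,\varepsilon):=\sup_{\text{codes}}\ \inf_{\text{learners}}\ \sup_P\ \Pr\big(L(\mathbf Y|\mathbf X)\le k\ \text{ and }\ R(h)>\varepsilon\big),$$

where the first supremum also ranges over pattern spaces.

**Theorem 4 (The role of unlabeled patterns)** *Let $k\ge1$ be an integer and $16k/m\le\varepsilon\le1/22$. Then*

$$\frac{k}{2640\,\varepsilon m}\le\delta^*(m,0,k,\varepsilon)\le\frac{3k}{\varepsilon m},$$

*and for every $u\ge0$,*

$$\frac{e^{-22\varepsilon n}}{22000\,(\varepsilon m)^{3/2}}\le\delta^*(m,u,k,\varepsilon)\le e^{-\varepsilon n/26}.$$

So at confidence $1-\delta$, a description of $k$ bits certifies a risk of order $k/(\delta m)$ if there are no unlabeled patterns, and nothing better. With $m$ unlabeled patterns it certifies a risk of order $(k+\ln(1/\delta))/m$.

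In Section 2 we construct the learner and prove Theorem 3. We then adapt it to noisy labels, to lossy descriptions and SVMs, and to limited computation. Section 3 shows that the constant $1/2$ is optimal and proves Theorem 4.

We use the following notation. The pairs $Z_i=(X_i,Y_i)$ are drawn independently from an unknown distribution $P$. A learner sees $Z_1,\dots,Z_m$ and $X_{m+1},\dots,X_{m+u}$. All other patterns and labels occur only in the proofs. We write $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Y=(Y_1,\dots,Y_m)$. Labels are $\pm1$ unless stated otherwise. The risk $R(h)$ of a randomized classifier is its error probability over a new pair from $P$ and its own coins. All maps are assumed to be measurable, $\log$ has base 2, and $\ln$ is the natural logarithm.

## 2. Learners for Pattern-Dependent Codes

Consider first a simple code. Sender and receiver run the same clustering algorithm on the $m$ patterns, and if the labels are constant on each cluster, one bit per cluster is sent. This code assigns no label to a new pattern. We could substitute the new pattern for an old one and cluster again, but then the clusters may change completely.

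Our learner therefore places the new pattern in a *pool* together with training patterns and unlabeled ones. It runs the code on many $m$-tuples from the pool and weights each tuple by how well it explains the known labels. We have to show two things: that small loss inside the pools implies small risk, and that the weighted vote does almost as well as the one tuple whose code length we observed.

We begin with the first step. A *pool loss* is a family of functions

$$\Phi_t(z_1,\dots,z_{t-1};z;V)\in[0,1],\qquad t=1,\dots,m,$$

where $V$ is a list of more than $m-t$ patterns and $\Phi_t$ does not depend on the order of this list. It represents the loss at $z$ of a rule which has seen $t-1$ labeled points and the unlabeled list $V$.

For $j=1,\dots,n$, the $j$-th pool consists of $Z_1,\dots,Z_{m+j}$. For $t\le i\le m+j$ put

$$\Phi_{tj}(i):=\Phi_t\big(Z_1,\dots,Z_{t-1};\,Z_i;\,(X_l)_{t\le l\le m+j,\ l\ne i}\big).$$

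We want to compare the training losses

$$M_j:=\frac1m\sum_{t=1}^m\Phi_{tj}(t)$$

with the average risk

$$\bar R:=\frac1{mn}\sum_{t=1}^m\sum_{j=1}^nR_{tj},\qquad R_{tj}:=\int\Phi_t\big(Z_1,\dots,Z_{t-1};z;(X_t,\dots,X_{m+j-1})\big)\,dP(z).$$

Since $n-1\le u$, the rules in $\bar R$ use only data available to the learner.

**Proposition 5 (From pools to risks)** *Let $\gamma\in(0,1)$, $\lambda=2\gamma/3$ and $b\ge1$. Suppose that $D_1,\dots,D_n$ are real random variables with*

$$\mathbb E\,e^{\lambda m(M_j-D_j)}\le b\qquad\text{for all }j,$$

*and let $D$ be their average. Then with probability at least $1-\delta$,*

$$(1-\gamma)\bar R\le D+\frac{6\ln(b/\delta)}{\gamma n}.$$

Steps (b) and (c) of the proof are the backward and forward martingales of Aden-Ali et al. (2023a), which build on Wu et al. (2023). Step (a) is an online-to-batch argument (Littlestone, 1989; Cesa-Bianchi et al., 2004) carried out inside a pool. Running them along different axes of one array lets us dispense both with the labels of the additional points and with a worst-case leave-one-out bound.

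**Proof** Put $s=1-\lambda/2$. Let $\xi_1,\xi_2,\ldots\in[0,1]$ be a finite adapted sequence, and let $\mu_i$ be the conditional mean of $\xi_i$ given the past. By convexity, the conditional mean of $e^{a\xi_i}$ is at most $\exp((e^a-1)\mu_i)$ for every real $a$. As $1-e^{-\lambda}\ge\lambda s$ and $e^{\lambda s}-1\le\lambda$, we get

$$\mathbb E\,e^{\lambda\sum_i(s\mu_i-\xi_i)}\le1,\qquad \mathbb E\,e^{\lambda\sum_i(s\xi_i-\mu_i)}\le1.\tag{1}$$

For $1\le t\le m+1$ and $0\le j\le n$, let $\mathcal F_{t,j}$ be the $\sigma$-field of those events about $Z_1,\dots,Z_{m+n}$ which are invariant under permutations of $Z_t,\dots,Z_{m+j}$. It increases with $t$ and decreases with $j$. Conditioning on $\mathcal F_{t,j}$ means averaging over these permutations. Because $\Phi_t$ is symmetric in its list,

$$\mathbb E[\Phi_{tj}(t)\mid\mathcal F_{t,j}]=\mathbb E[\Phi_{tj}(m+j)\mid\mathcal F_{t,j}]=\frac1{m+j-t+1}\sum_{i=t}^{m+j}\Phi_{tj}(i)=:A_{tj}.$$

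Let $M$, $A$ and $B$ be the averages of $\Phi_{tj}(t)$, $A_{tj}$ and $\Phi_{tj}(m+j)$ over $1\le t\le m$ and $1\le j\le n$. We apply (1) three times. Each time we then average over the index that was held fixed, using convexity of the exponential.

(a) Fix $j$ and let $t$ run from $1$ to $m$. The variable $\Phi_{tj}(t)$ is $\mathcal F_{t+1,j}$-measurable and has conditional mean $A_{tj}$ given $\mathcal F_{t,j}$. Hence $\mathbb E\,e^{\lambda m(sA-M)}\le1$.

(b) Fix $t$ and let $j$ run from $n$ down to $1$. The variable $\Phi_{tj}(m+j)$ is $\mathcal F_{t,j-1}$-measurable and has conditional mean $A_{tj}$ given $\mathcal F_{t,j}$. Hence $\mathbb E\,e^{\lambda n(sB-A)}\le1$.

(c) Fix $t$ and let $j$ run from $1$ to $n$. The variable $\Phi_{tj}(m+j)$ is a function of $Z_1,\dots,Z_{m+j}$ and has conditional mean $R_{tj}$ given $Z_1,\dots,Z_{m+j-1}$. Hence $\mathbb E\,e^{\lambda n(s\bar R-B)}\le1$.

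Averaging the hypothesis gives $\mathbb E\,e^{\lambda m(M-D)}\le b$. By Jensen's inequality, each of these four bounds remains true if its exponent is multiplied by a number in $[0,1]$. Now $n\le m$ and

$$s^3\bar R-D=s^2(s\bar R-B)+s(sB-A)+(sA-M)+(M-D).$$

Convexity therefore gives $\mathbb E\exp(\lambda n(s^3\bar R-D)/4)\le b$. The claim follows from Markov's inequality and $s^3\ge1-3\lambda/2=1-\gamma$. ■

A code does not directly define a pool loss, because it needs to know which $m$ patterns form the sample and in which order. We now remove this knowledge.

Suppose we are given *scores* $f_t(\mathbf x;y_1,\dots,y_t)\in(0,1]$ for $t=1,\dots,m$. Each may depend on all $m$ patterns. Suppressing the labels, write

$$w_t(\mathbf x):=\prod_{i=1}^tf_i(\mathbf x;y_1,\dots,y_i),\qquad w_0:=1.$$

A *continuation* of $x_1,\dots,x_t$ from a list $V$ is an $m$-tuple $\mathbf x'$ obtained by appending $m-t$ entries of $V$, drawn uniformly without replacement. Let $\langle\cdot\rangle$ denote the average over continuations. The *pooled score* of a label $y$ is

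$$g_t(y\mid z_1,\dots,z_{t-1};x_t;V):=\frac{\big\langle w_{t-1}(\mathbf x')\,f_t(\mathbf x';y_1,\dots,y_{t-1},y)\big\rangle}{\big\langle w_{t-1}(\mathbf x')\big\rangle}.\tag{2}$$

It is symmetric in $V$. On the training set we compare the original and the pooled scores,

$$Q:=\prod_{t=1}^mf_t(\mathbf X;Y_1,\dots,Y_t),\qquad G_{tj}:=g_t\big(Y_t\mid Z_1,\dots,Z_{t-1};X_t;(X_{t+1},\dots,X_{m+j})\big).$$

The true tuple is one among $(m+j)!/j!$, so the usual analysis of mixtures would charge about $m\log m$ bits for not knowing it. The next proposition shows that, with probability $1-\delta$, the charge is at most $\log(1/\delta)$ bits.

**Proposition 6 (Cost of not knowing the sample)** *For every $j$,*

$$\mathbb E\,\frac{Q}{\prod_{t=1}^mG_{tj}}=1.$$

**Proof** Put $W_t=\mathbb E[w_t(\mathbf X)\mid\mathcal F_{t+1,j}]$ and $W_t^-=\mathbb E[w_{t-1}(\mathbf X)\mid\mathcal F_{t+1,j}]$, where $w$ is evaluated with the training labels. Randomly permuting $Z_{t+1},\dots,Z_{m+j}$ leaves $Z_1,\dots,Z_t$ unchanged and turns $\mathbf X$ into a uniform continuation. Thus $G_{tj}=W_t/W_t^-$. Since $W_0=1$ and $W_m=Q$,

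$$\frac{Q}{\prod_tG_{tj}}=\prod_{t=1}^m\frac{W_t^-}{W_{t-1}}.$$

The $t$-th factor is $\mathcal F_{t+1,j}$-measurable. By the tower property, $\mathbb E[W_t^-\mid\mathcal F_{t,j}]=W_{t-1}$. So the partial products form a martingale with mean one. ■

To apply this to a code, normalize $2^{-L(\cdot|\mathbf x)}$ to a probability distribution $q(\cdot|\mathbf x)$ on $\{\pm1\}^m$. Let $f_t$ be the conditional probability of $y_t$ given $y_1,\dots,y_{t-1}$ under $q(\cdot|\mathbf x)$. By Kraft's inequality,

$$Q=q(\mathbf Y|\mathbf X)\ge2^{-mC}.$$

The pooled score $g_t$ is then a strictly positive probability distribution on $\{\pm1\}$. We turn it into a prediction with a function known from prediction with expert advice (Vovk, 1990; Cesa-Bianchi et al., 1997):

$$\varphi(p):=\frac{\ln p}{\ln(p(1-p))},\qquad 0<p<1.$$

It satisfies $\varphi(p)+\varphi(1-p)=1$, and $p(1-p)\le1/4$ gives

$$\ln(4)\,\varphi(p)\le\ln(1/p).\tag{3}$$

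**Learner 1** *To classify a pattern $x$,*

- *draw $t\in\{1,\dots,m\}$ and $j\in\{1,\dots,n\}$ uniformly,*
- *compute $g(y)=g_t(y\mid Z_1,\dots,Z_{t-1};x;(X_t,\dots,X_{m+j-1}))$ for $y=\pm1$,*
- *output $y$ with probability $1-\varphi(g(y))$.*

**Proof of Theorem 3** For $z=(x,y)$ take the pool loss $\Phi_t=\varphi(g_t(y\mid z_1,\dots,z_{t-1};x;V))$. The classifier of Learner 1 has risk $R(h)=\bar R$. By (3) and $Q\ge2^{-mC}$,

$$e^{\ln(4)\,m(M_j-C/2)}\le\frac{Q}{\prod_tG_{tj}}.$$

The right-hand side has mean one by Proposition 6. Since $\lambda<\ln4$, Jensen's inequality shows that Proposition 5 applies with $D_j=C/2$ and $b=1$. ■

Model selection is included in this result. Given codes $L_1,L_2,\dots$ and positive weights $\pi_r$ with sum at most one, $\min_r(L_r+\log(1/\pi_r))$ is again a code. So one may minimize the compression coefficient over kernels and soft margin parameters, at the price of naming the winner.

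If the labels are noisy, $C$ cannot be expected to tend to zero. The informative quantity is then the redundancy $C-C_P$, where

$$C_P:=\frac1m\sum_{i=1}^m\log\frac1{p(Y_i|X_i)}$$

and $p(y|x)$ is the true conditional probability. We measure the error of an estimate $\hat p$ by the squared Hellinger distance

$$H^2(p,\hat p):=\int\Big(1-\sum_y\sqrt{p(y|x)\hat p(y|x)}\Big)\,dP(x).$$

**Learner 2** *Let $\hat p(y|x)$ be the average, over all $t$ and $j$, of the numbers $g(y)$ in Learner 1.*

**Theorem 7 (Redundancy bound)** *For every code, every distribution and all $\gamma,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$(1-\gamma)\,H^2(p,\hat p)\le\frac{\ln2}2\,(C-C_P)+\frac{6\ln(1/\delta)}{\gamma n}.$$

**Proof** Take $\Phi_t=1-\sum_y\sqrt{p(y|x)\,g_t(y\mid z_1,\dots,z_{t-1};x;V)}$. This is a pool loss, and $H^2(p,\hat p)\le\bar R$ by convexity.

We use the affinity argument of Barron and Cover (1991). Given all patterns and $Y_1,\dots,Y_{t-1}$, the label $Y_t$ has law $p(\cdot|X_t)$ and $\Phi_{tj}(t)$ is fixed. The conditional mean of $\sqrt{G_{tj}/p(Y_t|X_t)}$ is thus $1-\Phi_{tj}(t)\le e^{-\Phi_{tj}(t)}$. It follows that

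$$U:=e^{mM_j}\prod_{t=1}^m\sqrt{\frac{G_{tj}}{p(Y_t|X_t)}}$$

has mean at most one. With $D=\frac{\ln2}{2}(C-C_P)$, the inequality $Q\ge2^{-mC}$ gives

$$e^{\frac23m(M_j-D)}\le U^{2/3}\Big(\frac Q{\prod_tG_{tj}}\Big)^{1/3}.$$

By Hölder's inequality and Proposition 6, the right-hand side has mean at most one. As $\lambda\le2/3$, Proposition 5 applies. ■

So far the labels had to be transmitted exactly. It is often cheaper to describe approximate predictions and to account for their errors separately. For this purpose allow any label space and any loss with values in $[0,1]$, and let $R$ denote the expected loss.

A *strategy* $\theta$ makes a possibly randomized prediction for the $t$-th point from all $m$ patterns and the labels $y_1,\dots,y_{t-1}$. Write $\ell_t^\theta(\mathbf x;y_1,\dots,y_t)$ for its expected loss, and $\hat\ell(\theta)$ for the average of these losses on the training set. Let $\pi(\cdot|\mathbf x)$ be a prior on a measurable family of strategies, depending on $\mathbf x$ in any way. A classifier is a strategy which ignores the past labels. In that case $\hat\ell$ is the empirical risk.

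**Learner 3** *Fix $\gamma\in(0,1)$ and $\lambda=2\gamma/3$. To predict at $x$,*

- *draw $t$ and $j$ as in Learner 1,*
- *draw a pair $(\mathbf x',\theta)$, where $\mathbf x'$ is a continuation of $X_1,\dots,X_{t-1},x$ from $(X_t,\dots,X_{m+j-1})$ and $\theta\sim\pi(\cdot|\mathbf x')$, with the joint law reweighted by $\prod_{i<t}(1-\lambda\ell_i^\theta(\mathbf x';Y_1,\dots,Y_i))$,*
- *output the prediction of $\theta$ for the $t$-th point of $\mathbf x'$.*

**Theorem 8 (PAC-Bayesian bound for pattern-dependent priors)** *With probability at least $1-\delta$, the predictor $h$ of Learner 3 satisfies, simultaneously for all distributions $\nu$ on strategies,*

$$(1-\gamma)R(h)\le(1+\gamma)\int\hat\ell\,d\nu+\frac{3\,\mathrm{KL}\big(\nu\,\|\,\pi(\cdot|\mathbf X)\big)}{2\gamma m}+\frac{6\ln(1/\delta)}{\gamma n}.$$

**Proof** Put

$$w_t(\mathbf x)=\int\prod_{i\le t}(1-\lambda\ell_i^\theta)\,d\pi(\theta|\mathbf x),\qquad f_t=\frac{w_t}{w_{t-1}}\in[1/3,1].$$

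Let $\Phi_t$ be the expected loss of the prediction made in the last two steps of Learner 3, for a general list $V$. Then $R(h)=\bar R$, and (2) reads $g_t=1-\lambda\Phi_t$. Hence $\prod_tG_{tj}\le e^{-\lambda mM_j}$. By Proposition 6, Proposition 5 applies with $b=1$ and $D_j=\ln(1/Q)/(\lambda m)$.

It remains to bound $\ln(1/Q)$. For $0\le a\le\lambda\le2/3$ we have

$$-\ln(1-a)\le a+\frac{a^2}{2(1-a)}\le(1+\gamma)a.$$

Thus $Q\ge\int e^{-\lambda(1+\gamma)m\hat\ell(\theta)}d\pi(\theta|\mathbf X)$. The Gibbs variational inequality gives, for every $\nu$,

$$\ln(1/Q)\le\lambda(1+\gamma)m\int\hat\ell\,d\nu+\mathrm{KL}\big(\nu\,\|\,\pi(\cdot|\mathbf X)\big).\qquad■$$

We can now return to SVMs. A *kernel construction* is any map from $m$-tuples of patterns to positive semidefinite $m\times m$ matrices with diagonal entries at most one. It may tune a bandwidth, build a neighborhood graph, or train a representation on the patterns.

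**Corollary 9 (Margin bound for learned kernels)** *Fix kernel constructions $K_1,K_2,\dots$, positive weights $\pi_r$ with sum one, and $\gamma\in(0,1)$. There is a learner for which the following holds with probability at least $1-\delta$. For every $r$, all vectors $\psi_1,\dots,\psi_m$ with Gram matrix $K_r(\mathbf X)$, every unit vector $\omega$ and every margin $\rho>0$,*

$$(1-\gamma)R(h)\le\frac{1+\gamma}m\Big(\frac1\rho+\sqrt S\Big)^2+\frac{3\ln(1/\pi_r)}{2\gamma m}+\frac{6\ln(1/\delta)}{\gamma n},$$

*where $S=\sum_i\max\{0,1-Y_i\langle\omega,\psi_i\rangle/\rho\}$ is the sum of the slack variables.*

**Proof** Let strategy $r$ be the kernel perceptron with matrix $K_r(\mathbf x)$, and give it prior weight $\pi_r$. We recall the usual mistake bound (cf. Novikoff, 1962; Freund and Schapire, 1999). After $N$ updates the weight vector has norm at most $\sqrt N$, and its inner product with $\omega$ is at least $\rho(N-S)$. Hence $N\le S+\sqrt N/\rho$, which implies $N\le(1/\rho+\sqrt S)^2$. Every mistake causes an update. Now apply Theorem 8 with the point mass at $r$. ■

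The bound contains no term for the complexity of the procedure that produced the kernel from the patterns.

Finally we consider computation. The average in (2) has exponentially many terms. Suppose that the code is given in sequential form, as for arithmetic coding, so that one call of a subroutine returns $f_1,\dots,f_t$ for given $\mathbf x$ and $y_1,\dots,y_t$. Plain sampling does not approximate (2), because rare continuations may carry most of the weight. The remedy is to discard continuations which have outperformed the learner by too large a factor.

**Learner 4** *Put $\Gamma=\lceil4m/\delta\rceil$ and $N=2m\Gamma$. Proceed as in Learner 1, but replace $g_t(\cdot\mid z_1,\dots,z_{t-1};x_t;V)$ by the distribution $\tilde g_t$ computed in rounds $r=1,\dots,t$ as follows.*

- *Draw independent continuations $\mathbf x^1,\dots,\mathbf x^N$ of $x_1,\dots,x_r$ from the list $(x_{r+1},\dots,x_t,V)$.*
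- *For a tuple $\mathbf x'$ let $\kappa_l(\mathbf x')=w_l(\mathbf x')/\prod_{i\le l}\tilde g_i(y_i)$. Set $v_r(\mathbf x')=\kappa_{r-1}(\mathbf x')$ if $\kappa_l(\mathbf x')\le\Gamma$ for all $l<r$, and $v_r(\mathbf x')=0$ otherwise.*
- *Set*
$$\tilde g_r(y)=\frac{\Gamma+\sum_{i=1}^Nv_r(\mathbf x^i)\,f_r(\mathbf x^i;y_1,\dots,y_{r-1},y)}{2\Gamma+\sum_{i=1}^Nv_r(\mathbf x^i)}.$$

**Theorem 10 (Polynomial number of calls)** *Learner 4 makes $O(m^3/\delta)$ calls per prediction. For every $\gamma\in(0,1)$, with probability at least $1-\delta$,*

$$(1-\gamma)R(h)\le\frac C2+\frac{7\ln(4/\delta)}{\gamma n}.$$

**Proof** There are at most $m$ rounds with $N$ continuations each, which gives the number of calls. Let $\Phi_t$ be the mean of $\varphi(\tilde g_t(y))$ over the sampling. This is a pool loss, and $R(h)=\bar R$.

Fix $j$. The computations which define $\Phi_{tj}(t)$ for $t=1,\dots,m$ can be taken to be initial segments of one run, whose round $r$ draws from $(X_{r+1},\dots,X_{m+j})$. In this run let $\tau$ be the first $r$ with $\kappa_r(\mathbf X)>\Gamma$, or $\infty$ if there is none. Put $U_r=\kappa_{\min(r,\tau)}(\mathbf X)$, so that $U_0=1$.

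Consider round $r$. Write $\mathbf x^0=\mathbf X$, and for $0\le i\le N$ let

$$a_i=v_r(\mathbf x^i),\qquad c_i=a_i\,f_r(\mathbf x^i;Y_1,\dots,Y_r).$$

Then $U_r-U_{r-1}=c_0/\tilde g_r(Y_r)-a_0$.

Condition on $\mathcal F_{r+1,j}$ and on the numbers $\tilde g_1(Y_1),\dots,\tilde g_{r-1}(Y_{r-1})$. The law of these numbers given the data is invariant under permutations of $Z_{r+1},\dots,Z_{m+j}$. So under this conditioning $\mathbf x^0$ is still a uniform continuation, and the pairs $(a_i,c_i)$, $0\le i\le N$, are independent and identically distributed. Since $c_0\le\Gamma$, we have, with $0/0=0$,

$$\frac{c_0}{\tilde g_r(Y_r)}\le\frac{c_0}{\sum_{i=0}^Nc_i}\Big(2\Gamma+\sum_{i=0}^Na_i\Big).$$

By symmetry, the mean of the right-hand side is at most $\mathbb Ea_0+2\Gamma/(N+1)\le\mathbb Ea_0+1/m$. Summing over the rounds gives $\mathbb EU_m\le2$. In particular, $\Pr(\tau\le m)\le2/\Gamma\le\delta/(2m)$.

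Next we claim that

$$\ln(4)\Big(\sum_{t=1}^m\varphi(\tilde g_t(Y_t))-\frac{mC}2-m\mathbf 1\{\tau\le m\}\Big)\le\ln U_m.$$

If $\tau>m$, this follows from (3) and $Q\ge2^{-mC}$. If $\tau\le m$, the left-hand side is at most zero and $U_m>1$.

By Jensen's inequality, Proposition 5 therefore applies with $b=2$ and $D_j=C/2+\Pr(\tau\le m\mid\text{data})$, where $\tau$ refers to the run in pool $j$. The variable $D-C/2$ is nonnegative with mean at most $\delta/(2m)$. So it exceeds $1/m$ with probability at most $\delta/2$. Using Proposition 5 with $\delta/2$ in place of $\delta$, and $1/m\le\ln(4/\delta)/(\gamma n)$, completes the proof. ■

## 3. Optimality

We first show that the factor $1/2$ in Theorem 3 cannot be reduced at any value of $C$ in $(0,1]$. Take two patterns. The first has probability $1-\beta$ and label $+1$. The second has probability $\beta$, and its label is a fair coin. The code uses one bit to confirm that all occurrences of the first pattern have label $+1$, and then lists the remaining labels. If the confirmation fails, it lists all labels. Here $C\to\beta$ almost surely, while every classifier has risk at least $\beta/2$. This is the familiar equality case of the bound of Hellman and Raviv (1970) between Bayes risk and conditional entropy.

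Now we turn to the unlabeled patterns, starting with what can be done without them. We use a weighted version of the one-inclusion graph of Haussler et al. (1994).

**Proposition 11 (No unlabeled patterns)** *For every code and every integer $k\ge1$ there is a learner with $u=0$ such that, for every distribution,*

$$\mathbb E\big[R(h)\,\mathbf 1\{L(\mathbf Y|\mathbf X)\le k\}\big]\le\frac{k+2}{m+1}.$$

**Proof** Fix $x_1,\dots,x_{m+1}$ and consider the cube $\{\pm1\}^{m+1}$. An edge $e$ in direction $i$ specifies all labels except the $i$-th. Give it as weight $a(e)$ the fraction of the $m!$ orderings of these $m$ labeled points whose code length is at most $k$. By Kraft's inequality, the edges in any one direction have total weight at most $2^k$.

We claim that the edges inside any vertex set $F$ have total weight at most $(k+2)|F|$. Split $F$ along a coordinate on which it is not constant, and let $r$ be the size of the smaller part. The edges between the parts form a matching in one direction, so their weight is at most $\min(r,2^k)$. Charge it equally to the vertices of the smaller part, and continue recursively in both parts. The successive values of $r$ at which a given vertex is charged decrease by a factor of at least two. Its total charge is therefore at most $\sum_{i\ge0}\min(1,2^{k-i})=k+2$. This proves the claim.

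By the max-flow min-cut theorem there are numbers $o(e,\mathbf y)\ge0$, summing to one over the two endpoints $\mathbf y$ of each edge, such that

$$\sum_{e\ni\mathbf y}a(e)\,o(e,\mathbf y)\le k+2\qquad\text{for every vertex }\mathbf y.$$

Choose the solution of smallest Euclidean norm. It is unique, so this choice commutes with permutations of the $m+1$ points.

The training set and a test pattern determine an edge $e$. The learner outputs the last label of its endpoint $\mathbf y$ with probability $1-o(e,\mathbf y)$. If $\mathbf y$ is the true labeling, it errs with probability $o(e,\mathbf y)$. Averaging over all permutations of $Z_1,\dots,Z_{m+1}$ shows that the expectation in the proposition equals the mean of $\frac1{m+1}\sum_{e\ni\mathbf y}a(e)o(e,\mathbf y)$ at the true vertex. ■

Aden-Ali et al. (2023b) showed that Markov's inequality can be tight for particular one-inclusion algorithms, in problems where other learners do much better. We need a lower bound against all learners. To obtain it, we hide the labels in the patterns by secret sharing (Ito et al., 1987; see Jafar et al., 2025, for another use in learning theory). The labels can then be recovered from certain complete samples, and from nothing else.

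**Proposition 12 (Short codes that do not help)** *Let $k\ge1$ and $\mu$ be integers with $16k\le\mu\le m/2$. Put $\beta=\mu/m$ and $d=\min\{u+2,5\sqrt\mu\}$. There is a code on a finite pattern space such that, for every learner, some distribution with deterministic labels satisfies*

$$\Pr\Big(L(\mathbf Y|\mathbf X)\le k\ \text{ and }\ R(h)>\frac\beta{10}\Big)\ge\frac{k\,(1-\beta)^u}{120\,\mu d}.$$

**Proof** We construct a fixed code and a random distribution. It suffices to prove the bound on average over this distribution.

*Tokens and cores.* Let $N$ be a sufficiently large multiple of $m$. We call $1,\dots,N$ *tokens* and fix a set $\Omega$ of $\beta N$ *marked* tokens. Marked tokens $i$ receive independent uniform labels $b_i$. All other tokens have label $b_i=+1$.

By Chebyshev's inequality, a binomial variable with parameters $m$ and $\beta$ lies in $[\mu-2\sqrt\mu,\mu+2\sqrt\mu]$ with probability at least $3/4$. The integers of this interval fall into at most $d$ residue classes modulo $u+2$. Let $\mathcal V$ consist of those in the most probable class. Then $\mathcal V$ has probability at least $3/(4d)$, and $\mathcal V\subset[\mu/2,3\mu/2]$.

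Put $\alpha=k/(3\mu)$. For each $v\in\mathcal V$, declare each subset of $\Omega$ of size $v-k+1$ to be a *core*, independently with probability $\alpha/\binom v{k-1}$. For a set $T$ of $m$ tokens let $v=|T\cap\Omega|$. If $v\in\mathcal V$ and $T$ contains a core of size $v-k+1$, let $K(T)$ be the lexicographically first such core. Otherwise let $K(T)=\emptyset$.

*The distribution.* For every $T$ and every $i\in K(T)$, choose signs $(\sigma_{T,i,l})_{l\in T}$ uniformly subject to

$$\prod_{l\in T}\sigma_{T,i,l}=b_i,$$

independently for different pairs $(T,i)$. Any proper subfamily of these signs is uniform, whatever $b_i$ is. The pattern of token $l$ consists of $l$, the list of all cores, and all signs $\sigma_{T,i,l}$. The distribution $P$ draws a uniform token $l$ and returns its pattern with label $b_l$. The pattern space is the finite set of all strings of this format.

*The code.* The sender checks the following conditions: the $m$ patterns carry the same list of cores and distinct tokens forming a set $T$; the set $K(T)$ is not empty; all unmarked tokens have label $+1$; and the labels on $K(T)$ equal the above products. If they all hold, the message is $0$ followed by the labels of the other $k-1$ marked tokens. Otherwise it is $1$ followed by all labels. For each $\mathbf x$ this is a prefix code, and its definition does not depend on the random choices.

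*Short descriptions occur.* Let $E$ be the event that the training tokens are distinct, that their set $T$ has $K(T)\neq\emptyset$, and that none of the $u$ unlabeled tokens is marked. On $E$ the code length is $k$. A set of $v\in\mathcal V$ marked tokens has $\binom v{k-1}$ subsets of size $v-k+1$. It therefore contains a core of this size with probability at least $1-e^{-\alpha}\ge\alpha/2$. For large $N$,

$$\Pr(E)\ge\Big(\frac3{4d}-\frac{m^2}N\Big)\frac\alpha2(1-\beta)^u\ge\frac{\alpha(1-\beta)^u}{4d}.\tag{4}$$

*New labels stay hidden.* Condition on $E$ and draw a test token $I$. With probability at least $\beta-m/N$ it is marked and not in $T$. Suppose that this happens, and fix all tokens drawn. Call $I$ *exposed* if $I\in K(T')$ for some set $T'$ of $m$ tokens taken from the training, unlabeled and test tokens.

Exactly $v+1$ of these tokens are marked, where $v=|T\cap\Omega|$, and $T'$ omits at most $u+1$ tokens. Hence $v-u\le|T'\cap\Omega|\le v+1$. The only element of $\mathcal V$ in this range is $v$. Exposure therefore requires a core of size $v-k+1$ which contains $I$ and lies in $(T\cap\Omega)\cup\{I\}$. There are $\binom vk$ candidates. They are independent of $E$, which involves only cores inside $T$. So the probability of exposure is at most

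$$\alpha\,\frac{\binom vk}{\binom v{k-1}}=\alpha\,\frac{v-k+1}k\le\frac12.$$

Now fix the cores too, and suppose that $I$ is not exposed. For every $T'$ with $I\in K(T')$, the learner misses at least one of the signs $\sigma_{T',I,l}$. Thus $b_I$ is independent of all patterns and labels it sees, including the test pattern, and it errs with probability $1/2$.

*Conclusion.* Let $R'$ be the probability, given the distribution and the learned classifier, that a test token is marked and misclassified. Then $R'\le\min\{R(h),\beta\}$. We have shown that, for large $N$,

$$\mathbb E[R'\mid E]\ge\frac14\Big(\beta-\frac mN\Big)\ge\frac\beta5.$$

Since $R'\le\beta$, it follows that $\Pr(R'>\beta/10\mid E)\ge1/10$. Together with (4) this gives the claim. ■

**Proof of Theorem 4** The upper bound for $u=0$ follows from Proposition 11, Markov's inequality and $k+2\le3k$. For general $u$, apply Theorem 3 with $\gamma=1/2$ and $\delta=e^{-\varepsilon n/26}$. Outside an event of probability $\delta$, a code length of at most $k$ implies

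$$R(h)\le\frac km+\frac{24\ln(1/\delta)}n\le\frac\varepsilon{16}+\frac{24\,\varepsilon}{26}<\varepsilon.$$

For the lower bounds take $\mu=\lceil10\varepsilon m\rceil\le11\varepsilon m\le m/2$ in Proposition 12. Then $\beta/10\ge\varepsilon$ and $(1-\beta)^u\ge e^{-22\varepsilon u}$, so

$$\delta^*(m,u,k,\varepsilon)\ge\frac{k\,e^{-22\varepsilon u}}{1320\,\varepsilon m\,d}.$$

For $u=0$ we have $d=2$, which gives the first lower bound. For $u<m$ we have $u\le n$ and $d\le5\sqrt{11\varepsilon m}$, which gives the second.

For $u\ge m$ we have $n=m$, and we use the two-pattern example from the beginning of this section with $\beta=3\varepsilon$. Every classifier has risk greater than $\varepsilon$. With probability $(1-3\varepsilon)^m\ge e^{-6\varepsilon m}$ the second pattern does not occur in the training set, and the code length is one bit. ■

## 4. Conclusions

A short description of the training labels certifies that future labels can be predicted, however the description makes use of the training patterns. The certified risk is half the compression coefficient, and this factor is optimal. The price of letting the codebook depend on the patterns is paid in unlabeled data: up to constants and a polynomial prefactor, the failure probability decays exponentially in $\varepsilon\min\{m,u+1\}$. If no unlabeled data are at hand, one can code half of the training set and use the patterns of the other half.

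The guarantees concern the classifier derived from the code. They do not concern the sender's classifier, such as the selected SVM, for which no bound of this generality is possible. Two questions are left open. One is the exact polynomial prefactor in Theorem 4 for intermediate $u$. The other is whether Theorem 10 extends to codes for which only an efficient encoder and decoder are available.
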